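# A short proof of identification in cause-specific structural nested cumulative survival time models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Antibody Mediated Prevention trials, acquisition of one kind of HIV-1 strain competes with acquisition of another. To study time-varying treatments in this setting, Li, Deng and Zhang introduced a cause-specific structural nested cumulative survival time model (SNCSTM). Their main result consists of three identification theorems: a moment equation under sequential ignorability, a moment equation under an instrumental variable, and a formula for the treatment-free cumulative incidence. We derive all three from one elementary lemma, under the original assumptions. The lemma needs no hazard functions and no case analysis of competing events, and it deals with censoring once. As a complement, we treat both recursive estimators by a single Gronwall argument, which gives uniform consistency and weak convergence under explicit smoothness conditions.

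**Keywords:** Blip-down identity; Competing risks; G-estimation; Instrumental variable; Sequential ignorability.

## 1 Introduction

### 1.1 Competing strains in the Antibody Mediated Prevention trials

The Antibody Mediated Prevention trials compared the antibody VRC01 with placebo (Corey et al., 2021). A participant who acquires a VRC01-insensitive strain can no longer have a first infection with a sensitive one. Use of oral prophylaxis and adherence to infusions also change during follow-up. Strain-specific questions therefore combine time-varying treatment with competing risks. Li, Deng and Zhang (2026), henceforth LDZ, address them by extending the SNCSTM of Seaman et al. (2020) to the subdistribution of one cause.

### 1.2 Identification and its existing proofs

LDZ prove a moment equation under sequential ignorability (SI), a moment equation under an instrumental variable (IV), and a blip-down formula. These are their Theorems 3.1, 4.1 and 5.1, and we keep that numbering.

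Their SI proof passes to subdistribution hazards and centers treatment at its mean among counterfactual survivors. A separate proposition identifies that mean. Their blip-down proof splits subjects into three groups at each visit. Their IV proof takes the logarithmic derivative of the resulting formula. Each proof treats uncensored, censoring-complete and observed data in turn.

Related results are known for simpler settings. Martinussen et al. (2017) obtained an IV moment equation for a point exposure. Martinussen and Vansteelandt (2020, Proposition 1) extended it to cause-specific hazards, by reducing the moment to one that involves only the untreated event. Without competing events, Ying and Tchetgen Tchetgen (2023, Proposition 1) allowed a time-varying treatment, and Michiels et al. (2023, Appendix C, Lemma 1) gave the blip-down formula.

### 1.3 One lemma for both frameworks

Treatment is zero after an event of any type. For a subject whose event precedes a visit, the two regimes that the model compares at that visit are therefore the same regime. So the model, although stated for event-free subjects, holds for everyone and can be telescoped.

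Taking increments in time then shows that the weighted observed residual has the conditional mean of an untreated counting process, up to a censoring factor (Lemma 2.1). Each moment equation follows by multiplying this identity by a centered weight.

The tools are standard. Telescoping is the argument of Robins (1994) for structural nested mean models; see Vansteelandt and Joffe (2014). The censoring calculation goes back to Fine and Gray (1999), and exponential tilting of the treatment distribution to Seaman et al. (2020). Our contribution is to show that these tools suffice once the observation above is made. Supplemental Material A.1 contains the entire proof of the three theorems. Section A.2 concerns the estimators and is not needed for them.

## 2 Models

### 2.1 The cause-specific SNCSTM

Fix visits $0=t_1<\dots<t_{K+1}=\tau$ and put $I_k=[t_k,t_{k+1})$. We add $\tau$ to $I_K$, as in the data analysis of LDZ; this matters only for statements at $t=\tau$.

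Let $Z$ be the assigned arm, $L$ the baseline covariates, $\tilde T$ the event time and $V\in\{1,\dots,J\}$ its type. Write $\tilde N^j(t)=\mathbf 1\{\tilde T\le t,V=j\}$ and $\tilde Y^1(t)=1-\tilde N^1(t^-)$. Treatment is $D(t)=D_k\in\mathbb R$ on $I_k$, with history $\bar D_k=(D_1,\dots,D_k)$. As in LDZ,
$$
D_k=0\quad\text{on }\{\tilde T<t_k\}. \tag{2.1}
$$

Let $\tilde N^j(t;z,\bar d)$ be the potential counting process under arm $z$ and regime $\bar d$. For $k=0,\dots,K$, abbreviate
$$
\tilde N_k(t)=\tilde N^1(t;Z,\bar D_k,\bar 0),\qquad S_k(t)=1-\tilde N_k(t^-).
$$
Thus $S_0(t)$ is the treatment-free risk indicator $\tilde Y^1(t;Z,\bar 0)$.

**Assumption 2.1 (Consistency).** Almost surely, for all $j$ and $k$ and any later treatments $\underline d_k$, the increments of $\tilde N^j$ and $\tilde N^j(\cdot\,;Z,\bar D_k,\underline d_k)$ agree on $I_k$.

In particular, $\tilde N_k=\tilde N^1$ on $I_1\cup\dots\cup I_k$, and $S_K=\tilde Y^1$.

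Write $B$ for the cumulative effect ($B_D$ in LDZ), with $B(0)=0$, and put $A_k(t)=\int_{I_k\cap[0,t]}dB$. The cause-specific SNCSTM states that, for every $k$ and $t\ge t_k$,
$$
\mathbb E[S_k(t)\mid \bar D_k,Z,L,\tilde T\ge t_k]
=e^{-D_kA_k(t)}\,\mathbb E[S_{k-1}(t)\mid \bar D_k,Z,L,\tilde T\ge t_k]. \tag{2.2}
$$
We stop all processes at $\tau$. Letting $t\downarrow\tau$ shows that this preserves (2.2).

Two conventions implicit in LDZ are in force.

- The function $B$ is continuous and of bounded variation. Remark 4.1 shows that continuity is necessary.
- A moment equation $\mathbb E[f\,dM]=0$ on an interval $I$ is an equality of measures, and it presupposes that the expectation exists: $\mathbb E\int_I|f|\,|dM|<\infty$.

We do not assume that treatment is bounded or that event times have densities.

### 2.2 Censoring and the blip-down lemma

Let $X=L^*=(Z,L)$ in the SI framework and $X=L$ in the IV framework. Let $\mathcal G$ be the $\sigma$-field of the uncensored data $(Z,L,\bar D_K,\tilde N^1,\dots,\tilde N^J)$.

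**Assumption 2.2 (Conditional independent censoring).** The censoring time satisfies $C\perp\mathcal G\mid X$, and $G(t)=P(C\ge t\mid X)>0$ on $[0,\tau]$.

The two choices of $X$ give Assumptions 3.2 and 4.4 of LDZ, together with their positivity condition.

Put $T=\tilde T\wedge C$, $\Delta=\mathbf 1\{\tilde T\le C\}$ and $dN^1(t)=\mathbf 1\{C\ge t\}\,d\tilde N^1(t)$. The Fine–Gray weighted risk indicator is
$$
Y^{1,w}(t)=\frac{\mathbf 1\{C\ge\tilde T\wedge t\}\,G(t)}{G(\tilde T\wedge t)}\,\tilde Y^1(t)
=\mathbf 1\{T\ge t\}+\mathbf 1\{T<t,\Delta=1,V\ne1\}\frac{G(t)}{G(T)}. \tag{2.3}
$$
LDZ set $\check Y^1(t)=\mathbf 1\{T\ge t_k\}Y^{1,w}(t)$ on $I_k$ and use the residual
$$
dM:=\check Y^1\,(dN^1-D\,dB)=dN^1-Y^{1,w}D\,dB .
$$
The two forms agree because $\check Y^1=1$ at a jump of $N^1$, while $Y^{1,w}D=0$ on $I_k$ if $T<t_k$, by (2.1) and (2.3).

Let $\mathcal F_k$ be generated by $Z$, $L$, $\bar D_k$ and the events $\{\tilde T\ge t_j\}$, $j\le k$. Then $\mathcal F_1\subset\dots\subset\mathcal F_K\subset\mathcal G$. Define
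$$
W_k(t)=\exp\Big\{\sum_{j\ge k}D_jA_j(t)\Big\},
$$
which equals $\exp\{\int_{t_k}^tD\,dB\}$ on $[t_k,\tau]$.

**Lemma 2.1.** *Suppose that (2.2) and Assumptions 2.1 and 2.2 hold, and fix $k$.*

*(a) For $t\in[t_k,\tau]$,*
$$
\mathbb E[W_k(t)Y^{1,w}(t)\mid\mathcal F_k]=G(t)\,\mathbb E[S_{k-1}(t)\mid\mathcal F_k].
$$

*(b) Let $I$ be $I_k$ or $[t_k,\tau]$. On the event where $\mathbb E[\int_IW_k|dM|\mid\mathcal F_k]<\infty$,*
$$
\mathbb E[W_k\,dM\mid\mathcal F_k]=G\,\mathbb E[d\tilde N_{k-1}\mid\mathcal F_k]\quad\text{as measures on }I.
$$

The lemma assumes nothing about how treatment is chosen. The two frameworks differ only in the weight by which part (b) is multiplied.

## 3 Sequential ignorability-based methods

### 3.1 Identification assumption and moment equation

Take $X=L^*$.

**Assumption 3.1 (Sequential ignorability).** For every $k$,
$$
D_k\perp\{d\tilde N_{k-1}(t):t\ge t_k\}\mid\bar D_{k-1},L^*,\tilde T\ge t_k .
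$$

For $t\in I_k$, define the treatment residual
$$
e_k(t)=D_k-\frac{\mathbb E[D_ke^{-D_kA_k(t)}\mid\bar D_{k-1},L^*,T\ge t_k]}{\mathbb E[e^{-D_kA_k(t)}\mid\bar D_{k-1},L^*,T\ge t_k]} . \tag{3.1}
$$

**Theorem 3.1 (SI moment equation).** *Under (2.2) and Assumptions 2.1, 2.2 and 3.1, for every $k$,*
$$
\mathbb E\big[e_k(t)\,\check Y^1(t)\{dN^1(t)-D_k\,dB(t)\}\big]=0,\qquad t\in I_k .
$$

### 3.2 Estimation and inference

Let a Euclidean parameter $\theta$, with true value $\theta_0$, index the treatment and censoring models. Collect the unknowns in a vector $x=(\alpha_1,\dots,\alpha_K,\theta)$, whose true path is $x(t)=(A_1(t),\dots,A_K(t),\theta_0)$.

For $t\in I_k$, let $h(t,x)$ be (3.1) computed at $\theta$, with $\alpha_k$ in place of $A_k(t)$. Put
$$
g(t,x)=h(t,x)\,Y^{1,w}(t;\theta)\,D(t),\qquad a(t)=\mathbb E\,g(t,x(t)).
$$
Theorem 3.1 says that $a\,dB=\mathbb E[h(t,x(t))\,dN^1]$, and division by $a$ gives the closed form in LDZ. With $\mathbb P_n$ denoting the average over $n$ i.i.d. subjects, their estimator is
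$$
d\hat B(t)=\frac{\mathbb P_n[h(t,\hat x(t^-))\,dN^1(t)]}{\mathbb P_n\,g(t,\hat x(t^-))},
\qquad \hat x(t)=(\hat A_1(t),\dots,\hat A_K(t),\hat\theta), \tag{3.2}
$$
where $\hat A_k(t)=\int_{I_k\cap[0,t]}d\hat B$ and $\hat B(0^-)=0$.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1 and conditions (R1) and (R2) of Section A.2,*
$$
\sup_{t\le\tau}|\hat B(t)-B(t)|\xrightarrow{P}0 .
$$
*If (R3) also holds, then $\sqrt n(\hat B-B)$ converges weakly in $\ell^\infty[0,\tau]$ to a mean-zero Gaussian process. Its variance at $t$ is consistently estimated by $\mathbb P_n\hat\psi(t)^2$, with $\hat\psi$ defined in Section A.2.*

## 4 Instrumental variable-based methods

### 4.1 Identification assumptions and moment equation

Take $X=L$ and write $Z^c=Z-\mathbb E[Z\mid L]$.

**Assumption 4.1 (Exclusion restriction).** The processes $\tilde N^j(\cdot\,;z,\bar d)$ do not depend on $z$.

**Assumption 4.2 (IV independence).** $Z\perp\{\tilde N^j(\cdot\,;\bar 0):j=1,\dots,J\}\mid L$.

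**Theorem 4.1 (IV moment equation).** *Under (2.2) and Assumptions 2.1, 2.2, 4.1 and 4.2,*
$$
\mathbb E\Big[Z^c\,\check Y^1(t)\exp\Big\{\int_0^{t}D\,dB\Big\}\{dN^1(t)-D(t)\,dB(t)\}\Big]=0,\qquad t\in[0,\tau].
$$

LDZ also list IV relevance, which is not needed for the equation to hold.

**Remark 4.1 (Continuity of $B$).** Take $K=1$, no covariates, no censoring and $D_1$ a fair coin. Suppose that untreated subjects have no event, and that treated subjects have a type-1 event at a fixed time $u\in(0,\tau)$ with probability $1-e^{-b}$, where $b>0$. Then $B$ jumps by $b$ at $u$. With weights evaluated at $u^-$, as in LDZ, the SI moment (for constant $Z$) and the IV moment (for $Z=D_1$) both have mass $(1-e^{-b}-b)/4\neq0$ at $u$.

### 4.2 Estimation and inference

Now let $\theta$ index the models for $\mathbb E[Z\mid L]$ and for censoring. The IV estimator of LDZ is (3.2) with
$$
h(t,x)=\{Z-\mathbb E[Z\mid L;\theta]\}\exp\Big\{\sum_{j\le k}D_j\alpha_j\Big\},\qquad t\in I_k,
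$$
and with $g$ and $a$ defined from $h$ as before.

**Proposition 4.1.** *Proposition 3.1 holds for this estimator when the assumptions of Theorem 4.1 replace those of Theorem 3.1.*

## 5 Counterfactual cause-specific cumulative incidence

**Theorem 5.1 (Blip-down formula).** *Under (2.2) and Assumptions 2.1 and 2.2, with either choice of $X$,*
$$
\mathbb E[\tilde Y^1(t;Z,\bar 0)]=\mathbb E\Big[\frac{Y^{1,w}(t)}{G(t)}\exp\Big\{\int_0^tD\,dB\Big\}\Big],\qquad t\in[0,\tau]. \tag{5.1}
$$
*For $t\in I_k$, the variable inside the right-hand expectation equals*
$$
\sum_{j=1}^{k-1}\mathbf 1\{T\in I_j,\Delta=1,V\ne1\}\frac{\exp\{\int_0^{t_{j+1}}D\,dB\}}{G(T)}
+\mathbf 1\{T\ge t_k\}\frac{Y^{1,w}(t)\exp\{\int_0^{t}D\,dB\}}{G(t)} . \tag{5.2}
$$

Expression (5.2) is the form given by LDZ. One minus (5.1) is the probability of a type-1 event before $t$ in the absence of treatment.

## 6 Discussion

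Competing events enter the proof of Lemma 2.1 only through convention (2.1) and the weight (2.3). The assumptions on treatment assignment enter only afterwards, to show that a centered weight is orthogonal to an untreated counting process.

The estimators share one analysis because they depend on the past through the finite vector $\hat x(t^-)$. Estimating $\theta$ then merely perturbs the initial value of a differential equation. This is a classical device; Ryalen et al. (2018) use a related differential-equation view of survival estimators. It removes the truncation, the Helly selection and the uniqueness assumption from the consistency proofs of LDZ, and it requires a denominator bound only at the true parameter.

LDZ describe their weak-convergence expansions as heuristic and leave smoothness in $\theta$ unspecified. Conditions (R2) and (R3) are our explicit version of that smoothness. They take $\theta$ finite-dimensional, so Propositions 3.1 and 4.1 do not cover a Cox censoring model with an unspecified baseline hazard. The three theorems have no such restriction.

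---

# Supplemental Material

## A Proofs

### A.1 Identification

Conditional means of random measures are taken under regular conditional distributions.

#### A.1.1 Proof of Lemma 2.1

**Step 1 (Telescoping).** For all $j$ and $t$,
$$
e^{D_jA_j(t)}\,\mathbb E[S_j(t)\mid\mathcal F_j]=\mathbb E[S_{j-1}(t)\mid\mathcal F_j].
$$
If $t\ge t_j$ and $\tilde T\ge t_j$, this is (2.2). Otherwise $D_jA_j(t)=0$ and $S_j(t)=S_{j-1}(t)$, by consistency if $t<t_j$ and by (2.1) if $\tilde T<t_j$. Conditioning successively on $\mathcal F_K,\dots,\mathcal F_k$ gives
$$
\mathbb E[W_k(t)\tilde Y^1(t)\mid\mathcal F_k]=\mathbb E[S_{k-1}(t)\mid\mathcal F_k]. \tag{A.1}
$$
All variables here are nonnegative, so no integrability condition is needed.

**Step 2 (Censoring).** Given $\mathcal G$, the time $\tilde T\wedge t$ is fixed and $P(C\ge s\mid\mathcal G)=G(s)$. The first form in (2.3) and the definition of $N^1$ therefore give
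$$
\mathbb E[Y^{1,w}\mid\mathcal G]=G\,\tilde Y^1,\qquad \mathbb E[dN^1\mid\mathcal G]=G\,d\tilde N^1 . \tag{A.2}
$$
Since $W_k$ is $\mathcal G$-measurable and $G$ is $\mathcal F_k$-measurable, (A.1) and (A.2) prove (a).

**Step 3 (Increments).** On $[t_k,\tau]$ the process $W_k$ is continuous, with $dW_k=W_kD\,dB$. By the product rule,
$$
d\mu:=-d(W_k\tilde Y^1)=W_k\,(d\tilde N^1-\tilde Y^1D\,dB).
$$
By (A.2), $\mathbb E[W_k\,dM\mid\mathcal G]=G\,d\mu$ and $\mathbb E[W_k|dM|\mid\mathcal G]=G\,|d\mu|$. As $G\ge G(\tau)>0$, the signed measure $\mathbb E[d\mu\mid\mathcal F_k]$ is finite on $I$ on the event in (b).

By (A.1) at $t_k$ and at $b$, this measure gives $[t_k,b)$ the mass $\mathbb E[S_{k-1}(t_k)-S_{k-1}(b)\mid\mathcal F_k]$. So does $\mathbb E[d\tilde N_{k-1}\mid\mathcal F_k]$. Rational $b$ determine a finite measure, so the two measures coincide on $I$ almost surely. Multiplying by $G$ proves (b). ∎

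#### A.1.2 Proof of Theorem 3.1

On $I_k$ we have $dM=0$ if $\tilde T<t_k$. It is therefore enough to work under $\mathbb E_k=\mathbb E[\,\cdot\mid\bar D_{k-1},L^*,\tilde T\ge t_k]$.

Since $P(C\ge t_k\mid\mathcal G)$ is a positive function of $L^*$, conditioning further on $C\ge t_k$ does not change the law of $D_k$. Thus (3.1) says that
$$
\mathbb E_k[e_k(t)\,e^{-D_kA_k(t)}]=0 .
$$

On $I_k$, the weight $W_k=e^{D_kA_k}$ is $\mathcal F_k$-measurable and $|dM|\le dN^1+|D_k||dB|$. Hence Lemma 2.1(b) applies and gives
$$
\mathbb E[dM\mid\mathcal F_k]=e^{-D_kA_k}\,d\rho,\qquad d\rho=G\,\mathbb E[d\tilde N_{k-1}\mid\mathcal F_k].
$$
By sequential ignorability, $\rho$ depends only on $(\bar D_{k-1},L^*)$. Fubini's theorem now yields
$$
\mathbb E_k[e_k\,dM]=\mathbb E_k[e_k\,e^{-D_kA_k}]\,d\rho=0 .\qquad ∎
$$

#### A.1.3 Proof of Theorem 4.1

The moment in question is $\mathbb E[Z^cW_1\,dM]$. Its existence gives the finiteness condition of Lemma 2.1(b), for $k=1$ and $I=[0,\tau]$, wherever $Z^c\ne0$. By Assumptions 4.1 and 4.2, $\tilde N_0$ is independent of $Z$ given $L$. Since $G$ depends only on $L$,
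$$
\mathbb E[Z^cW_1\,dM]=\mathbb E[Z^cG\,d\tilde N_0]
=\mathbb E\big[G\;\mathbb E(Z^c\mid L)\;\mathbb E(d\tilde N_0\mid L)\big]=0 .\qquad ∎
$$

#### A.1.4 Proof of Theorem 5.1

Take $k=1$ in Lemma 2.1(a), divide by $G(t)$ and average. This is (5.1).

For (5.2), suppose that $T\in I_j$ with $j<k$. By (2.3), $Y^{1,w}(t)/G(t)=\mathbf 1\{\Delta=1,V\ne1\}/G(T)$. When this is nonzero, $D$ vanishes from $t_{j+1}$ onward by (2.1), which gives the $j$th term. The case $T\ge t_k$ is the last term. ∎

### A.2 Large-sample properties

#### A.2.1 Conditions and tools

The following conditions serve both estimators. Bounds and Lipschitz constants are uniform in $t$ and in the data.

- **(R1)** The $D_k$ are bounded and $\inf_t|a(t)|>0$.
- **(R2)** On a convex open set containing the path $x(\cdot)$, the functions $h(t,x)$ and $Y^{1,w}(t;\theta)$ are bounded and Lipschitz in $x$. Also $\hat\theta\xrightarrow{P}\theta_0$.
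- **(R3)** Their gradients in $x$ are bounded and Lipschitz on that set, and $\nabla Y^{1,w}(\cdot\,;\theta_0)$ has uniformly bounded variation. Moreover, $\hat\theta-\theta_0=\mathbb P_n\phi^\theta+o_P(n^{-1/2})$ for a centered, square-integrable $\phi^\theta$, with estimates satisfying $\mathbb P_n|\hat\phi^\theta-\phi^\theta|^2\xrightarrow{P}0$.

Integrals run over $[0,t]$. Paths carry an initial value at $0^-$, which is zero for integrators, and $y^-(t)=y(t^-)$. Write $\|\cdot\|$ for the supremum norm, and $\|\cdot\|_v$ for that norm plus total variation. Call a process *tame* if its $\|\cdot\|_v$ norm is bounded by a constant. We use three standard facts, the first two coordinatewise.

**(T1)** If $\xi$ is tame, then $\sqrt n(\mathbb P_n-\mathbb E)\xi$ converges weakly in $\ell^\infty[0,\tau]$ to a tight Gaussian process. Indeed, $\xi$ is a difference of bounded nondecreasing processes. A nondecreasing process with square-integrable endpoint values satisfies this central limit theorem (van der Vaart and Wellner, 1996, Example 2.11.16).

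**(T2)** For $f$ and $\mu$ of bounded variation,
$$
\Big\|\int f\,d\mu\Big\|\le\|f\|\,\|\mu\|_v,\qquad \Big\|\int f\,d\mu\Big\|\le2\|f\|_v\,\|\mu\|,
$$
the second by integration by parts. Suppose that one of $f_n,\mu_n$ is asymptotically tight in $\ell^\infty[0,\tau]$, and that the other is $o_P(1)$ in $\|\cdot\|$ and $O_P(1)$ in $\|\cdot\|_v$. Then $\|\int f_n\,d\mu_n\|=o_P(1)$; compare Lin et al. (2000).

To see this, note that with probability close to one the tight factor lies within $\varepsilon$ of one of finitely many fixed functions of bounded variation. One inequality bounds the error of this replacement by $\varepsilon\,O_P(1)$. The other makes the integral $o_P(1)$ for each fixed function.

**(T3)** Gronwall's inequality states that if $y\ge0$ is bounded, $F$ is nondecreasing and $y\le\varepsilon+\int y^-dF$, then $y\le\varepsilon e^{F}$. For $u$ and $\Lambda$ right-continuous and of bounded variation, the linear equation $y=u+\int d\Lambda\,y^-$ has a unique bounded solution, obtained by iteration. If $y'$ solves the equation for $(u',\Lambda')$, subtraction and Gronwall's inequality give
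$$
\|y-y'\|\le e^{\|\Lambda\|_v}\Big(\|u-u'\|+\Big\|\int d(\Lambda-\Lambda')\,y'^-\Big\|\Big). \tag{A.3}
$$

#### A.2.2 Proof of Propositions 3.1 and 4.1

Let $h$, $g$ and their gradients (row vectors) be evaluated at $x(t)$, or at $\hat x(t^-)$ when they carry a hat. Put $\hat a=\mathbb P_n\hat g$ and $\delta=\hat x-x$. Let $\iota(t)$ be the $k$th unit vector for $t\in I_k$, so that $d\delta=\iota\,d(\hat B-B)$. In both frameworks, $h\,dM=h\,dN^1-g\,dB$ has mean zero.

For fixed $x$, the function $h(t,x)$ is constant on each $I_k$, and $Y^{1,w}(\cdot\,;\theta)$ is nonincreasing by (2.3). So (R1) and (R2) make $h$ and $g$ tame. They also bound the variation of $\hat h$ and $\hat g$ by a constant times $1+\|\hat B\|_v$, provided $\hat x$ stays in the set in (R2).

**Step 1 (Consistency).** The average $B_n=\mathbb P_n\int (h/a)\,dN^1$ has mean $B$. By (T1) and (R2),
$$
\varepsilon_n:=|\hat\theta-\theta_0|+\|B_n-B\|+\|\mathbb P_ng-a\|\xrightarrow{P}0 .
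$$
By (R1) and (R2), there are constants $\eta>0$ and $c\ge1$ with the following property. If $\varepsilon_n\le\eta$ and $|\delta(s^-)|\le\eta$, then $|\hat a(s)|\ge\frac12\inf|a|$ and, for every subject,
$$
|\hat h/\hat a-h/a|(s)\le c\,\{|\delta(s^-)|+\varepsilon_n\}.
$$
Insert this bound into the identity
$$
\delta=(0,\hat\theta-\theta_0)+\int\iota\,d(B_n-B)+\mathbb P_n\int\iota\,(\hat h/\hat a-h/a)\,dN^1 .
$$
After enlarging $c$, we obtain
$$
|\delta(t)|\le c\,\varepsilon_n+c\int_0^t|\delta^-|\,d\,\mathbb P_nN^1,
\qquad\text{and hence}\qquad |\delta(t)|\le ce^c\varepsilon_n ,
$$
provided $|\delta(s^-)|\le\eta$ at all observed type-1 event times $s\le t$. When $ce^c\varepsilon_n\le\eta$, the bound before each event time verifies this proviso at that time. Induction over the event times gives $\|\delta\|\le ce^c\varepsilon_n$. Since $\hat B-B$ is the sum of the first $K$ coordinates of $\delta$, consistency follows.

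**Step 2 (Weak convergence).** Put $\kappa=\iota/a$ and $\hat\kappa=\iota/\hat a$. Step 1 and (3.2) give $\|\hat B\|_v=O_P(1)$. Hence $\|\hat\kappa\|_v=O_P(1)$, and $\|\hat\kappa-\kappa\|=o_P(1)$ by Step 1.

Define $\Lambda$ and $\phi$ by
$$
d\Lambda=\kappa\,\mathbb E[\nabla h\,dN^1-\nabla g\,dB],\qquad
\phi=(0,\phi^\theta)+\int\kappa\,h\,dM+\int d\Lambda\,\phi^- . \tag{A.4}
$$
The moment equation and uniqueness in (T3) give $\mathbb E\phi=0$. By linearity and (T3), $\phi$ is the sum of a tame process and $\Phi(t)\phi^\theta$, for a deterministic matrix function $\Phi$ of bounded variation. So $\sqrt n\,\mathbb P_n\phi$ has a tight, mean-zero Gaussian limit. The same holds for $\sqrt n\,U_n$, where $U_n=\mathbb P_n\int h\,dM$.

By (3.2), $\hat a\,d(\hat B-B)=\mathbb P_n[\hat h\,dN^1-\hat g\,dB]$. Let a bar denote the average of a gradient over the segment from $x(t)$ to $\hat x(t^-)$. With probability tending to one, we then have the exact equation
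$$
\delta=(0,\hat\theta-\theta_0)+\int\hat\kappa\,dU_n+\int d\Lambda_n\,\delta^-,
\qquad d\Lambda_n=\hat\kappa\,\mathbb P_n[\overline{\nabla h}\,dN^1-\overline{\nabla g}\,dB].
$$
Here $\|\Lambda_n\|_v=O_P(1)$. Removing the hat and the bars changes $\Lambda_n$ by $o_P(1)$, by Step 1 and (R3). What remains is an average of tame processes with mean $\Lambda$, so $\|\Lambda_n-\Lambda\|=o_P(1)$.

Comparing with the sample average of (A.4) through (A.3) gives
$$
\|\delta-\mathbb P_n\phi\|\le O_P(1)\Big\{o_P(n^{-1/2})+\Big\|\int(\hat\kappa-\kappa)\,dU_n\Big\|+\Big\|\int d(\Lambda_n-\Lambda)\,\mathbb P_n\phi^-\Big\|\Big\}.
$$
Both integrals are $o_P(n^{-1/2})$ by (T2). Let $\psi$ be the sum of the first $K$ coordinates of $\phi$. Then $\sqrt n(\hat B-B)=\sqrt n\,\mathbb P_n\psi+o_P(1)$ uniformly in $t$, which proves weak convergence with limiting variance $\mathbb E\psi(t)^2$.

**Step 3 (Variance estimation).** For subject $i$, let $\hat\phi_i$ solve the empirical version of (A.4):
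$$
\hat\phi_i=(0,\hat\phi_i^\theta)+\int\hat\kappa\,(\hat h_i\,dN_i^1-\hat g_i\,d\hat B)+\int d\hat\Lambda\,\hat\phi_i^-,
\qquad d\hat\Lambda=\hat\kappa\,\mathbb P_n[\widehat{\nabla h}\,dN^1-\widehat{\nabla g}\,d\hat B].
$$
Let $\hat\psi_i$ be the sum of its first $K$ coordinates.

In the middle term and in $\hat\Lambda$, removing the hats from the integrands costs $o_P(1)$, by the first inequality of (T2). Replacing $\hat B$ by $B$ then costs $o_P(1)$ by the second, because $\kappa g$ and $\kappa\nabla g$ are tame. Both errors are uniform in $i$. With (T1), this gives $\|\hat\Lambda-\Lambda\|=o_P(1)$.

Also $\|\hat\Lambda\|_v=O_P(1)$, and $\|\phi_i\|_v$ is at most a constant times $1+|\phi_i^\theta|$. Hence (A.3) and (T2) give
$$
\|\hat\phi_i-\phi_i\|\le O_P(1)\,|\hat\phi^\theta_i-\phi^\theta_i|+o_P(1)\,(1+|\phi^\theta_i|),
$$
with factors that do not depend on $i$. By (R3), $\mathbb P_n\|\hat\psi-\psi\|^2\xrightarrow{P}0$. The law of large numbers then yields $\mathbb P_n\hat\psi(t)^2\xrightarrow{P}\mathbb E\psi(t)^2$. ∎
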